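# Lifted Cover Facets of the Complementarity Knapsack Polytope with Coefficients of Arbitrary Sign

Claude

*Autonomous unpublished manuscript*

**Abstract** De Farias, Kozyreff, and Zhao gave two families of lifted cover inequalities for the complementarity knapsack polytope. They assumed nonnegative data, and they proved the facet property for special covers. We give one explicit family that is valid for data of any sign and implies both of theirs. For covers satisfying a regularity condition, with cover variables allowed to be fixed at one, we determine all liftings in which the lightest variable of each set receives a prescribed coefficient. We characterize the facets among them and construct such facets explicitly. Every cover admitted by the earlier theorems yields one. For positive data, the liftings also include the inequalities that Del Pia, Linderoth, and Zhu derived from maximal switching packs. For a given regular cover and fixing, separation and facet recognition take polynomial time. Facet recognition becomes NP-hard if the prescribed coefficient is abandoned in a single set.

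**Keywords** complementarity · special ordered set · knapsack set · cover inequality · sequence independent lifting · facet

## 1 Introduction

A *special ordered set of type 1* (SOS1) is a group of variables of which no two may be nonzero together [3]. One row of a linear program, together with disjoint SOS1s and bounds, defines the *complementarity knapsack polytope*. De Farias, Kozyreff, and Zhao [5] derived two families of lifted cover inequalities for it and found them very effective in branch-and-cut. Their theorems require nonnegative coefficients and a positive right-hand side, and they left the removal of this assumption open. The usual remedy of complementing variables is not available, because it destroys the SOS1 constraints.

We remove the sign assumption and replace the two inequalities by a description of a whole polyhedron of liftings.

- Theorem 2 gives valid inequalities for data of any sign. They imply those of [5] and cut off every infeasible vertex of the natural linear relaxation.
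- Theorem 3 shows that, for a *regular* cover and fixing (Definition 2), they dominate every *lifting* (Definition 3).
- Theorem 4 characterizes the facet-defining liftings and gives an explicit nonempty list of them. The list is complete under an explicit bound on the weights in the fixed sets.
- Theorem 5 shows that the normalization in Definition 3 cannot be dropped without making facet recognition NP-hard.

### 1.1 Notation and Assumptions

Let $M=\{1,\dots,m\}$, $N_i=\{1,\dots,n_i\}$, and $d=\sum_i n_i$. We write $ij$ for $(i,j)$, $L-i$ for $L\setminus\{i\}$, and $t^+$ for $\max\{t,0\}$. Let $S$ consist of the points $x\in[0,1]^d$ such that $\{x_{i1},\dots,x_{in_i}\}$ is SOS1 for each $i\in M$ and

$$\sum_{i\in M}\sum_{j\in N_i}a_{ij}x_{ij}\le b. \tag{1}$$

Let $P=\operatorname{conv}(S)$. The *weights* $a_{ij}$ and the number $b$ are arbitrary reals. We assume that:

**Assumption 1.** $a_{i1}\ge\dots\ge a_{in_i}$ for all $i\in M$.

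**Assumption 2.** Every variable is positive at some point of $S$.

Both can be arranged by reordering and deleting variables. We put $\ell_i=a_{in_i}$.

### 1.2 Previous Work

De Farias, Johnson, and Nemhauser [4] introduced covers for $P$ and lifted them to two families of facets, which were generalized in [5]. Del Pia, Linderoth, and Zhu [6] proved that separating the generalized families is NP-complete. They also gave three families of pack inequalities that the lifting procedure of [4] does not produce. These results concern nonnegative data. Fischer and Pfetsch [7] studied flow cover cuts for overlapping cardinality constraints.

Our method is superadditive lifting, due to Wolsey [13], Gu, Nemhauser, and Savelsbergh [11], and Atamtürk [2]. The staircase part of the function in Proposition 1, its superadditivity, and the use of convex envelopes to select pairs of coefficients come from the lifting of flow cover inequalities [12] in [10, 11]. Flow covers with generalized upper bounds on binary variables were studied by Wolsey [14] and by Angulo, Espinoza, and Palma [1]. The latter use a superadditive relaxation of the lifting function that is exact under additional conditions. Here we work without binary variables, and each set has its own lifting function, which depends on the coefficients chosen in the other sets.

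Section 2 contains the polyhedral results. Section 3 treats separation and complexity, and Section 4 lists open questions.

## 2 Polyhedral Results

**Definition 1** A *cover* is a set $C=\{ir_i:i\in M_C\}$, with $M_C\subseteq M$ and $r_i\in N_i$, such that $\lambda=\sum_{i\in M_C}a_{ir_i}-b>0$. We put $c_i=a_{ir_i}$ for $i\in M_C$, $c_i=0$ otherwise, and

$$\delta_i=(c_i-\ell_i)^+,\qquad e_i=c_i-\min\{0,\ell_i\}.\qquad\square$$

Thus $e_i$ is the most by which the weight used in set $i$ can fall below $c_i$. We have $\delta_i=e_i$ unless $i\in M_C$ and $\ell_i>0$, in which case $e_i=c_i=\delta_i+\ell_i$.

In this notation, the result we improve reads as follows.

**Theorem 1** ([5, Theorems 3 and 4]) *Suppose that $b>0$ and $0\le a_{ij}\le b$ for all $ij$. Let $C$ be a cover, and let $k\in M_C$ satisfy $\sigma=\delta_k-\lambda>0$. Then*

$$\sum_{i\in M_C}\Big(\sum_{j<r_i}c_ix_{ij}+\sum_{j\ge r_i}\max\{a_{ij},c_i-\lambda\}x_{ij}\Big)\le b \tag{2}$$

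*and*

$$\sum_{j\in N_k}\max\{a_{kj},c_k-\lambda\}x_{kj}+\sum_{i\in M_C-k}\Big(\sum_{j\le r_i}c_i\max\Big\{1,\frac{a_{ij}}{c_i+\sigma}\Big\}x_{ij}+\sum_{j>r_i}a_{ij}x_{ij}\Big)\le b \tag{3}$$

*are valid for $P$. Inequality (2) defines a facet if $r_i=1$ for all $i\in M_C$, and (3) does if $r_i=n_i$ for all $i\in M_C-k$.* □

### 2.1 Valid Inequalities

Let $C$ be a cover and $D$ a nonempty subset of $\{i\in M_C:\delta_i>\lambda\}$. Define

$$(h_i,\underline v_i)=\begin{cases}(\lambda,\ \max\{c_i,\lambda\}),& i\in D,\\ (\delta_i,\ c_i^+),& i\notin D.\end{cases}$$

A vector $v\in\mathbb R^m$ is *admissible* if $v\ge\underline v$ and $v_i=0$ for $i\notin M_C$. The number $v_i$ will be the coefficient of $x_{ir_i}$. For admissible $v$, let

$$g_i(t)=\begin{cases}\min\{t,h_i\},&0\le t\le\delta_i,\\ h_i+\rho_i(t-\delta_i),&\delta_i<t\le e_i,\end{cases}\qquad \rho_i=\frac{v_i-h_i}{\ell_i}.$$

The second line is present only when $\delta_i<e_i$, and then $\rho_i\ge(c_i-\delta_i)/\ell_i=1$. We think of $g_i(t)$ as the cost of freeing weight $t$ in set $i$. For $L\subseteq M$ and $t\ge0$, let

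$$\Gamma_L(t)=\min\Big\{\sum_{k\in L}g_k(t_k):\ \sum_{k\in L}t_k\ge t,\ \ 0\le t_k\le e_k\Big\},$$

with $\min\emptyset=\infty$. This function is nondecreasing in $t$ and nonincreasing in $L$.

To evaluate it, list $L\cap D$ as $k_1,\dots,k_p$ by nonincreasing $\delta_k$, and put $\Delta_q=\delta_{k_1}+\dots+\delta_{k_q}$, with $\Delta_0=0$. Take the following linear pieces:

- one of slope 1 and length $\delta_k$ for each $k\in L\setminus D$;
- one of slope $\rho_k$ and length $e_k-\delta_k$ for each $k\in L$ with $\delta_k<e_k$.

Join them by nondecreasing slope to form a convex function $\tau_L$ with $\tau_L(0)=0$, equal to $\infty$ after the last piece.

**Proposition 1** *We have*

$$\Gamma_L(t)=\begin{cases}q\lambda+\min\{t-\Delta_q,\lambda\},&\Delta_q\le t\le\Delta_{q+1},\ 0\le q<p,\\ p\lambda+\tau_L(t-\Delta_p),&t\ge\Delta_p.\end{cases} \tag{4}$$

*Proof* The right-hand side is attained by filling $[0,\delta_k]$ for $k=k_1,\dots,k_p$ in turn, and then the pieces of $\tau_L$. For the lower bound, take any feasible $(t_k)$.

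Suppose that $t\le\Delta_p$, and let $q$ count the $k\in L\cap D$ with $t_k\ge\lambda$. The intervals $[0,\delta_k]$ of these sets carry at most $\Delta_q$ and cost $q\lambda$. Everything else costs at least 1 per unit, so the total is at least $q\lambda+(t-\Delta_q)^+$. This is at least the right-hand side of (4), which on $[0,\Delta_p]$ is nondecreasing and 1-Lipschitz, with value $q\lambda$ at $\Delta_q$.

Suppose that $t>\Delta_p$, and let the intervals $[0,\delta_k]$, $k\in L\cap D$, carry $\Delta_p-s$ in total. They cost at least $p\lambda-s$. The rest costs at least $\tau_L(t-\Delta_p+s)\ge\tau_L(t-\Delta_p)+s$. □

**Proposition 2** *If $L\cap D\neq\emptyset$, then $z\mapsto\Gamma_L(z+\lambda)-\lambda$ vanishes at 0 and is superadditive on $[0,\infty)$.*

*Proof* Let $\bar\Gamma(t)=\min_{0\le q\le p}\{q\lambda+(t-\Delta_q)^+\}$. By (4), $\Gamma_L-\bar\Gamma$ is convex and vanishes on $[0,\Delta_p]$, which contains $\lambda$. Hence $z\mapsto(\Gamma_L-\bar\Gamma)(z+\lambda)$ is superadditive.

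It remains to treat $\varphi(z)=\bar\Gamma(z+\lambda)-\lambda$, which vanishes at 0. The term $q=0$ is redundant for $t\ge\lambda$. So it suffices to show, for $1\le q\le p$ and $z,z'\ge0$, that

$$\varphi(z)+\varphi(z')\le(q-1)\lambda+(z+z'+\lambda-\Delta_q)^+.$$

Since $\varphi$ is 1-Lipschitz, we may decrease $z$ and $z'$ and assume that $z+z'+\lambda\le\Delta_q$. Choose $k<q$ with $\Delta_k\le z+\lambda\le\Delta_{k+1}$, and put $s=z+\lambda-\Delta_k$. Then $\varphi(z)=(k-1)\lambda+\min\{s,\lambda\}$. Also,

$$z'+\lambda\le\Delta_q-\Delta_k+\lambda-s\le\Delta_{q-k}+\lambda-s,$$

so $\varphi(z')\le(q-k-1)\lambda+(\lambda-s)^+$. The two bounds add up to $(q-1)\lambda$. □

We now define the lifting function of set $i$ and the lifted coefficients:

$$\Phi_i(z)=\begin{cases}-g_i(-z),&-e_i\le z\le0,\\ \Gamma_{M-i}(z+\lambda)-\lambda,&z>0,\end{cases}\qquad \alpha_{ij}(v)=\min_{0<\xi\le1}\frac{v_i+\Phi_i(a_{ij}\xi-c_i)}{\xi}. \tag{5}$$

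The function $\Phi_i$ is nondecreasing, lower semicontinuous, piecewise linear where finite, and nonnegative for $z\ge0$. By Assumption 2, the numerator in (5) is finite for some $\xi>0$. At $\xi=0$ it satisfies

$$v_i+\Phi_i(-c_i)\ge0. \tag{6}$$

Indeed, both terms are nonnegative if $c_i\le0$, and $g_i(c_i)\le v_i$ if $c_i>0$. So the minimum in (5) is attained at a breakpoint or at $\xi=1$. Each $\Phi_i$ has $O(m)$ pieces, and all of $\alpha(v)$ can be computed in $O(md)$ arithmetic operations.

**Proposition 3** *If $a_{ij}\le c_i$, then $\alpha_{ij}(v)=v_i-\min\{c_i-a_{ij},h_i\}$. In particular, $\alpha_{ir_i}(v)=v_i$ for $i\in M_C$.*

*Proof* The stated value, say $\alpha$, is the ratio in (5) at $\xi=1$. Put $w=a_{ij}\xi$. We show that $\alpha\xi\le v_i+\Phi_i(w-c_i)$.

If $w>c_i$, then $\alpha\xi\le v_i$ and $\Phi_i(w-c_i)\ge0$.

If $\ell_i\le w\le c_i$, the right-hand side is $v_i-\min\{c_i-w,h_i\}$. When $c_i-a_{ij}\le h_i$, we have $\alpha\xi=(v_i-c_i)\xi+w\le v_i-c_i+w$. Otherwise $i\in D$, and $\alpha\xi=(v_i-\lambda)\xi\le v_i-\lambda$.

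If $w<\ell_i$, then $\ell_i>0$ and the right-hand side is $\rho_iw$. Since $h_i\le\delta_i$, we have $\alpha\le(v_i-h_i)+(a_{ij}-\ell_i)\le\rho_ia_{ij}$. □

Taking $j=r_i$ gives

$$v_i+\Phi_i(w-c_i)\ge v_iw/c_i\ge w\qquad\text{for }0<w\le c_i. \tag{7}$$

**Theorem 2** *For every cover $C$, every nonempty $D\subseteq\{i\in M_C:\delta_i>\lambda\}$, and every admissible $v$, the inequality*

$$\sum_{i\in M}\sum_{j\in N_i}\alpha_{ij}(v)\,x_{ij}\le\sum_{i\in M}v_i-\lambda \tag{8}$$

*is valid for $P$.*

*Proof* For $x\in S$, put $z_i=\sum_ja_{ij}x_{ij}-c_i$ and $y_i=\sum_j\alpha_{ij}(v)x_{ij}-v_i$. By (5), (6), and complementarity, $y_i\le\Phi_i(z_i)$.

Let $H=\{i:z_i>0\}$, $L=M\setminus H$, and $Z=\sum_{i\in H}z_i$. By (1), $\sum_{k\in L}(-z_k)\ge Z+\lambda$. Hence $\sum_{k\in L}y_k\le-\Gamma_L(Z+\lambda)$, and it suffices to prove

$$\sum_{i\in H}\Phi_i(z_i)\le\Gamma_L(Z+\lambda)-\lambda. \tag{9}$$

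For $i\in H$ we have $L\subseteq M-i$, so $\Phi_i(z_i)\le\Gamma_L(z_i+\lambda)-\lambda$. If $L\cap D\ne\emptyset$, Proposition 2 gives (9).

Otherwise $\Gamma_L=\tau_L$, which is convex and vanishes at 0, and so is superadditive. Pick $k\in D\subseteq H$. Then $\Phi_k(z_k)\le\tau_L(z_k+\lambda)-\lambda$. For $i\in H-k$, freeing $\lambda$ in set $k$ gives

$$\Phi_i(z_i)\le g_k(\lambda)+\tau_L(z_i)-\lambda=\tau_L(z_i).$$

Adding these bounds gives (9). □

**Corollary 1** *Under the hypotheses of Theorem 1, inequality (8) with $v=c$ dominates (2) for $D=\{i\in M_C:\delta_i>\lambda\}$, and dominates (3) for $D=\{k\}$.*

*Proof* Here $\underline v=c$, and the right-hand side of (8) is $b$. Proposition 3 handles the variables with $a_{ij}\le c_i$. For $a_{ij}>c_i$, (7) and the nonnegativity of $\Phi_i$ on $[0,\infty)$ give $\alpha_{ij}(c)\ge c_i$. This proves the first claim.

For $D=\{k\}$ and $z>0$, (4) gives $\Phi_k(z)\ge z$ and $\Phi_i(z)\ge(z-\sigma)^+$ for $i\neq k$. Hence the variables heavier than the cover element also satisfy $\alpha_{kj}(c)\ge a_{kj}$ and $\alpha_{ij}(c)\ge c_ia_{ij}/(c_i+\sigma)$. □

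The next property extends to arbitrary signs a result of [4] for nonnegative data.

**Corollary 2** *Every vertex $x^*\notin S$ of $\{x\ge0:\ x\text{ satisfies (1)},\ \sum_jx_{ij}\le1\ \forall i\}$ violates an inequality (8).*

*Proof* The point $x^*$ is where the hyperplane of (1) crosses an edge of a product of simplices. Since $x^*\notin S$, it is 0-1 except for two fractional entries with $x^*_{kj}+x^*_{kj'}=1$ and $a_{kj}>a_{kj'}$.

Its entries equal to one, together with $kj$, form a cover with $\lambda<a_{kj}-a_{kj'}$. Take $D=\{k\}$. By Proposition 3, the left-hand side of (8) at $x^*$ is $\sum_iv_i-\lambda x^*_{kj'}$, which exceeds the right-hand side. □

### 2.2 All Liftings of a Regular Cover

We now fix some cover variables at one before lifting. Let $F\subseteq M_C$ be the *fixed* sets, chosen so that $c_i>0$ for all $i\in M_C\setminus F$. Let $K=M\setminus F$ be the *free* sets. From now on,

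$$D=\{i\in M_C:\ \delta_i>\lambda,\text{ and }(i\in F\text{ or }c_i\ge\lambda)\},\qquad E=\sum_{i\in K\setminus D}e_i.$$

Then $\underline v_i=c_i$ for $i\in K$, and $h_i=\min\{\delta_i,\lambda\}$ for $i\in F$.

**Definition 2** The pair $(C,F)$ is *regular* if $D\neq\emptyset$ and

- (R1) $\sum_{k\in K}c_k+\sum_{k\notin M_C,\,k\ne i}e_k>\lambda$ for all $i\in M$;
- (R2) $h_i\le E$ for all $i\in F$. □

Condition (R1) holds whenever $b>\sum_{i\in F}c_i$. Condition (R2) holds whenever $E\ge\lambda$ or each fixed variable is the lightest in its set. In particular, every cover in Theorem 1 gives a regular pair, with $F=\{i\in M_C:c_i=0\}$.

**Definition 3** Let $\alpha x\le\beta$ be valid for $P$. Put $v_i=\alpha_{ir_i}$ for $i\in M_C$ and $v_i=0$ otherwise. The inequality is a *lifting* of $(C,F)$ if

- (L1) $\beta=\sum_iv_i-\lambda$;
- (L2) $v_i=c_i$ for all $i\in K$;
- (L3) $\alpha_{in_i}=v_i-h_i$ for all $i$ with $\delta_i>0$. □

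Conditions (L1) and (L2) say that the inequality reduces to the cover inequality $\sum_{ij\in C}a_{ij}x_{ij}\le b$ when the fixed variables are one and the variables outside $C$ are zero. Condition (L3) prescribes the coefficient of the lightest variable, as (2) does. No formula or lifting order is imposed on the other coefficients.

Let $V$ be the set of admissible $v$ with $v_i=c_i$ for all $i\in K$. By Proposition 3 and Theorem 2, (8) is a lifting for every $v\in V$.

**Theorem 3** *Let $(C,F)$ be regular. An inequality satisfying (L1)–(L3) is valid for $P$ if and only if $v\in V$ and $\alpha\le\alpha(v)$.*

*Proof* Sufficiency follows from Theorem 2 and $x\ge0$.

For necessity, say that an assignment to the variables of set $i$ *frees* $c_i-\sum_ja_{ij}x_{ij}$ and *costs* $v_i-\sum_j\alpha_{ij}x_{ij}$. By (L1), validity means that assignments freeing at least $\lambda$ in total cost at least $\lambda$ in total. Sets that we do not mention keep their values in the incidence vector of $C$, so they free and cost nothing. We use two kinds of assignment.

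*Jumps.* Set $i$ jumps by taking $x_{in_i}=1$ if $\delta_i>0$, and by staying unchanged if $\delta_i=0$. This frees $\delta_i$ and costs $h_i$. If $\delta_i<e_i$, then lowering the positive variable afterwards frees any $t\in[\delta_i,e_i]$ at cost $g_i(t)$.

*Slides.* Call the following variables *primary*: $x_{kr_k}$ for $k\in K\cap M_C$, and $x_{kn_k}$ for $k\notin M_C$ with $\ell_k<0$. Their coefficients equal their weights, so they free weight at cost 1 per unit. By (R1), they can free any amount in $[0,\lambda]$. For $i\in K$, those outside set $i$ can free any amount in an interval $[0,R_i]$ with $R_i>\lambda-c_i$.

Moreover, the sets of $K\setminus D$ can free any amount in $[0,E]$ at cost 1 per unit. Such a set $k$ uses $x_{kr_k}$ for amounts up to $c_k$. For larger amounts it uses $x_{kn_k}$, whose coefficient is $\ell_k$ by (L3).

*Step 1: $v\in V$.* Let $i\in F$, and let $\varepsilon>0$ be small.

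- If $c_i>0$, take $x_{ir_i}=1-\varepsilon$ and slide by $\lambda-\varepsilon c_i$. This gives $v_i\ge c_i$.
- If $i\in D$, then $x_{in_i}=1-\varepsilon$ frees more than $\lambda$ and costs $\lambda+\varepsilon(v_i-\lambda)$. This gives $v_i\ge\lambda$.
- If $i\notin D$, let a set of $D$ jump and take $x_{ir_i}=1-\varepsilon$. This gives $v_i\ge0$.

*Step 2: $\alpha_{ij}\le\alpha_{ij}(v)$ for $i\in K$.* Call $ij$ *exceptional* if $c_i\ge\lambda$ and $a_{ij}<c_i-\lambda$. In that case $i\in D$, and $x_{ij}=1$ frees more than $\lambda$. Hence $\alpha_{ij}\le c_i-\lambda=\alpha_{ij}(v)$.

If $ij$ is not exceptional, there is $\xi\in(0,1]$ with

$$c_i-\lambda\le a_{ij}\xi\le c_i-\lambda+R_i.$$

Indeed, take $\xi=(c_i-\lambda)/a_{ij}$ if $c_i>\lambda$, and take $\xi$ small otherwise. Put $x_{ij}=\xi$, and slide the other free sets until exactly $\lambda$ is freed. The total cost is $\lambda+(a_{ij}-\alpha_{ij})\xi$, so $\alpha_{ij}\le a_{ij}$.

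This suffices when $\alpha_{ij}(v)\ge a_{ij}$, which by Proposition 3 includes the case $a_{ij}\le c_i$. So suppose that $a_{ij}>c_i\ge0$ and $\theta=\alpha_{ij}(v)/a_{ij}<1$. Let $\xi$ attain (5), and put $z=a_{ij}\xi-c_i$. By (7), $z>0$.

The function $c_i+\Phi_i(w-c_i)-\theta w$ is nonnegative on $(0,a_{ij}]$ and vanishes at $w=a_{ij}\xi$. So the slope of $\Phi_i$ just left of $z$ is at most $\theta$. By (4), that slope is 0. Therefore $\Gamma_{M-i}(z+\lambda)=q\lambda$ and $z+\lambda\le\Delta_q$ for some $q$, in the notation for $L=M-i$. Let $k_1,\dots,k_q$ jump and put $x_{ij}=\xi$. Validity gives

$$\alpha_{ij}\xi\le c_i+(q-1)\lambda=\alpha_{ij}(v)\xi.$$

*Step 3: for $i\in F$ and $L=M-i$, the sets of $L$ can free at least $t$ at cost $\Gamma_L(t)$, whenever this value is finite.* Suppose first that $\Delta_q\le t\le\Delta_{q+1}$ with $q<p$. If $t-\Delta_q\ge\lambda$, let $k_1,\dots,k_{q+1}$ jump. Otherwise let $k_1,\dots,k_q$ jump, and slide by $t-\Delta_q$. If $k_{q+1}\in K$, this slide is made in set $k_{q+1}$, where $c_{k_{q+1}}\ge\lambda$. If $k_{q+1}\in F$, it is made in $K\setminus D$, since then $E\ge\lambda$ by (R2).

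Suppose now that $t\ge\Delta_p$, and let all of $L\cap D$ jump. The sets of $L\setminus D$ can free any amount up to

$$U=E+\sum_{k\in(F\setminus D)-i}\delta_k$$

at cost 1 per unit. To do so, let sets of $(F\setminus D)-i$ jump one at a time while the amount still needed exceeds $E$, and slide the rest. By (R2), no jump overshoots.

This realizes $\tau_L$ on $[0,U]$, since both pieces of a set in $K\setminus D$ have slope 1. The remaining pieces of $\tau_L$ are the intervals $[\delta_k,e_k]$ with $k\in(F\cup D)-i$. All these sets have jumped by then, so we realize their pieces in order of slope by lowering their positive variables.

*Step 4: $\alpha_{ij}\le\alpha_{ij}(v)$ for $i\in F$.* If $a_{ij}\le c_i$, take $x_{ij}=1$ and slide by $(\lambda-c_i+a_{ij})^+$. This gives $\alpha_{ij}\le v_i-\min\{c_i-a_{ij},\lambda\}=\alpha_{ij}(v)$.

If $a_{ij}>c_i$, the minimum in (5) is attained at some $\xi$ with $z=a_{ij}\xi-c_i\ge0$. This is automatic when $c_i\le0$, and it follows from (7) when $c_i>0$. The other sets can free at least $z+\lambda$ at cost $\Phi_i(z)+\lambda$, by a slide if $z=0$ and by Step 3 if $z>0$. Hence $\alpha_{ij}\xi\le v_i+\Phi_i(z)=\alpha_{ij}(v)\xi$. □

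### 2.3 Facets

Let $(C,F)$ be regular. For $i\in F$, put

$$W_i=c_i-\lambda+E+\sum_{k\in(F\cup D)-i}\delta_k,\qquad f_i(w)=\Phi_i(w-c_i).$$

Either $D-i\ne\emptyset$, or $E\ge\lambda$ by (R2). In both cases $W_i\ge c_i$ and $\Gamma_{M-i}(\lambda)=\lambda$. By (4), on $[c_i,W_i]$ the function $f_i$ is continuous, has slopes 0 and 1, and does not depend on $v\in V$. Beyond $W_i$ its slopes are at least 1 wherever it is finite.

Let $B_i$ consist of $\underline v_i$ and of every $y>\underline v_i$ with the following property. For some $j\in N_i$, a line $w\mapsto\theta w-y$ lies weakly below $f_i$ on $[c_i^+,\min\{a_{ij},W_i\}]$ and meets it there in at least two points. These lines are the edges of $n_i$ planar convex envelopes, so $B_i$ is finite and easy to list.

**Theorem 4** *Let $(C,F)$ be regular.*

*(a) The facet-defining liftings of $(C,F)$ are exactly the inequalities (8), $v\in V$, for which there is no $u\ne0$ with*

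$$v\pm u\in V\quad\text{and}\quad\alpha(v+u)+\alpha(v-u)=2\alpha(v). \tag{10}$$

*(b) If $v\in V$ and $v_i\in B_i$ for all $i\in F$, then (8) defines a facet of $P$. In particular, it does so for $v=\underline v$.*

*(c) If $a_{i1}\le W_i$ for all $i\in F$, then the $\prod_{i\in F}|B_i|$ inequalities in (b) are all the facet-defining liftings.*

*Proof* We first check that $P$ is full-dimensional. Let $\hat x$ have $\hat x_{in_i}=1$ when $\ell_i<0$, and all other entries zero. Since $D\ne\emptyset$, $\hat x$ satisfies (1) strictly.

Suppose that $\pi x=\pi_0$ on $S$. Slightly lowering the nonzero entries of $\hat x$ shows that $\pi$ vanishes on them, so $\pi_0=0$. For any $ij$, take a point of $S$ with $x_{ij}>0$ and replace its other sets by those of $\hat x$. The result lies in $S$, so $\pi_{ij}=0$.

(a) The vectors $\alpha$ of the liftings form a polyhedron $Q$, with $\beta$ determined by (L1). We claim that a lifting defines a facet exactly when it is a vertex of $Q$.

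If a facet-defining lifting is the midpoint of two liftings, both are multiples of it. All three have the same nonzero coefficients on the primary variables, so they coincide.

Conversely, let $\alpha$ be a vertex of $Q$, and let $\pi x=\pi_0$ hold on its face. The face contains all points at which exactly $\lambda$ is freed by primary variables alone. By (R1), one such point has all primary variables in $(0,1)$. Hence $\pi$ is proportional to $a$ on the primary variables.

Subtract a multiple of $(\alpha,\beta)$ so that $\pi$ vanishes on them. Then $\pi_0=\sum_{i\in F}\pi_{ir_i}$. For each $i$ with $\delta_i>0$ we use one more point of the face.

- If $i\in F$, a jump followed by a slide of $\lambda-h_i$ gives $\pi_{in_i}=\pi_{ir_i}$.
- If $i\in K\cap D$, a jump gives $\pi_{in_i}=0$.
- If $i\in K\setminus D$, then $in_i$ is not exceptional and $\alpha_{in_i}=a_{in_i}$. The point built for nonexceptional variables in Step 2 gives $\pi_{in_i}=0$.

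So $(\alpha,\beta)\pm\varepsilon(\pi,\pi_0)$ satisfies (L1)–(L3). It is valid for small $\varepsilon$, because $P$ has finitely many vertices and those on the face satisfy $\pi x=\pi_0$. As $\alpha$ is a vertex of $Q$, we get $(\pi,\pi_0)=0$. Thus the face is a facet, and the claim is proved.

It remains to identify the vertices of $Q$. If $\alpha\in Q$ differs from $\alpha(v)$, it is the midpoint of $\alpha(v)$ and $2\alpha-\alpha(v)$, and both lie in $Q$ by Theorem 3. If (10) holds with $u\ne0$, then $\alpha(v)$ is not a vertex either.

Finally, let $\alpha(v)$ be the midpoint of distinct $\alpha',\alpha''\in Q$, with parameters $v+u$ and $v-u$. Theorem 3 gives

$$2\alpha(v)=\alpha'+\alpha''\le\alpha(v+u)+\alpha(v-u)\le2\alpha(v),$$

where the last step applies it to the average of $\alpha(v+u)$ and $\alpha(v-u)$. So equality holds throughout. Then (10) holds, and $u\ne0$ because $\alpha'\neq\alpha''$.

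(b) Let $u$ satisfy (10). Then $u_i=0$ whenever $v_i=\underline v_i$, and in particular on $K$.

For any other $i$, take $j$ and $\theta$ as in the definition of $B_i$, with contact points $w_1<w_2$. Then $0\le\theta\le1$. Also $w_1>0$, because $f_i(w_1)\ge0$ and $v_i>0$. The line $\theta w-v_i$ lies below $f_i$ on all of $(0,a_{ij}]$: to the left of $c_i$ by (7), and to the right of $W_i$ because the slopes there are at least 1. So both $\xi_s=w_s/a_{ij}$, $s=1,2$, attain (5).

The values $f_i(w_s)$ do not depend on $v$, so

$$\alpha_{ij}(v\pm u)\,\xi_s\le v_i\pm u_i+f_i(w_s),\qquad s=1,2.$$

By (10), these are equalities. Hence $(\alpha_{ij}(v+u)-\alpha_{ij}(v))\xi_s=u_i$ for two distinct values $\xi_s$, which forces $u_i=0$. Now apply (a).

(c) For $i\in K$, the coefficient $\alpha_{ij}(v)$ does not depend on $v$. For $a_{ij}\le c_i$ this is Proposition 3. For $a_{ij}>c_i$, Step 2 applied to (8) shows that it is the minimum of $a_{ij}$ and the ratios (5) on the flat pieces of $\Phi_i$, and these pieces do not depend on $v$.

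Let $i\in F$. If $a_{ij}\le c_i$, then $\alpha_{ij}(v)$ is an affine function of $v_i$. The same holds if $c_i<a_{ij}\le0$, since the minimum in (5) is then at $\xi=1$ and equals $v_i+f_i(a_{ij})$.

If $a_{ij}>c_i^+$, then $\alpha_{ij}(v)$ is the minimum of the functions $a_{ij}(v_i+f_i(w))/w$, where $w$ ranges over the positive breakpoints and endpoints of $f_i$ on $[c_i^+,a_{ij}]$. These are finitely many affine functions of $v_i$ alone. If two of them attain the minimum, then $v_i\in B_i$.

So if $v_i\notin B_i$, then $v_i>\underline v_i$ and all coefficients are locally affine in $v_i$. A small multiple of the $i$th unit vector then satisfies (10). □

By Corollary 1 and Theorem 4(b), every inequality (2) is dominated by an explicit facet. Theorem 1 does not apply to either of the following examples.

**Example 1** Let (1) be

$$(8x_{11}+x_{12})+(3x_{21}-x_{22})+(11x_{31}+2x_{32})+(6x_{41}-3x_{42})\le8.$$

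Take $C=\{11,21,32,42\}$ and $F=\{3,4\}$. Then $\lambda=2$, $D=\{1,2\}$, and the pair is regular, with $W_3=11$ and $W_4=6$.

The convex envelope of $f_3$ has vertices $(2,0),(7,0),(11,2)$. That of $f_4$ has vertices $(0,0),(2,0),(6,2)$. So $B_3=\{2,\frac72\}$ and $B_4=\{0,1\}$. There are exactly four facet-defining liftings:

$$8x_{11}+6x_{12}+3x_{21}+x_{22}+\alpha_{31}x_{31}+v_3x_{32}+\alpha_{41}x_{41}+v_4x_{42}\le9+v_3+v_4,$$

with $(\alpha_{31},v_3)\in\{(\frac{22}7,2),(\frac{11}2,\frac72)\}$ and $(\alpha_{41},v_4)\in\{(0,0),(3,1)\}$. □

**Example 2** Let (1) be obtained by multiplying the covering constraint

$$(2x_{11}+6x_{12})+(x_{21}+3x_{22}+9x_{23})+4x_{31}+4x_{41}\ge8$$

by $-1$. Take $C=\{11,22\}$ and $F=\{1,2\}$. Then $\lambda=3$, $D=F$, $E=8$, and the pair is regular. The choice $v=\underline v$ gives the facet

$$3x_{11}+4x_{21}+3x_{22}-4x_{31}-4x_{41}\le3.\qquad\square$$

We now show that pack inequalities are liftings of covers, once fixing at one is allowed.

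**Proposition 4** *Let all weights be positive. Let $A\subseteq M$ satisfy $\sigma=b-\sum_{i\in A}\ell_i>0$, and let $k\in A$ satisfy $a_{k1}>\ell_k+\sigma$. Then $C=\{in_i:i\in A-k\}\cup\{k1\}$ and $F=A-k$ form a regular pair. Suppose that a valid inequality is tight at the incidence vector of $\{in_i:i\in A\}$, and that $(\alpha_{k1},\alpha_{kn_k})$ is a positive multiple of $(a_{k1},\ell_k+\sigma)$. Then it is a positive multiple of a lifting of $(C,F)$.*

*Proof* Here $\lambda=a_{k1}-\ell_k-\sigma$, $D=\{k\}$, $c_k>\lambda$, and $\delta_i=0$ for $i\ne k$. So the pair is regular. After scaling, $\alpha_{k1}=c_k$ and $\alpha_{kn_k}=c_k-\lambda$, which are (L2) and (L3). Tightness then gives (L1). □

For positive weights, these hypotheses hold for all three families in [6, Theorems 5–7] whenever the pack is a maximal switching pack meeting a set with $n_i\ge2$. One takes $k$ to be any such set for the first family, and the distinguished set $i^*$ for the other two.

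Finally, (8) can be strengthened for general integer variables, a question also raised in [5].

**Proposition 5** *Restrict each $x_{ij}$ to $\{0,1/u_{ij},\dots,1\}$, where $u_{ij}$ is a positive integer. Then (8) remains valid when the minimum in (5) is taken only over $\xi\in\{1/u_{ij},\dots,1\}$. A variable whose minimum is infinite is zero at every feasible point and is omitted.*

*Proof* The proof of Theorem 2 uses the coefficients only through $y_i\le\Phi_i(z_i)$, which still holds. Also, $\Phi_i(z_i)$ is finite at every feasible point. □

In Example 1 with $v_3=2$ and $u_{31}=2$, this raises $\alpha_{31}$ from $22/7$ to $4$.

## 3 Separation and Complexity

In this section the data are rational. Separating (2) or (3) over all covers is NP-complete [6]. Once a regular pair is chosen, however, all its liftings can be handled at once.

**Proposition 6** *Given a regular pair, the following can be done in polynomial time:*

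- *decide whether an inequality satisfying (L1)–(L3) is valid, and whether it defines a facet;*
- *find a lifting violated by a given point, or conclude that none exists.*

*Proof* Theorem 3 tests membership in $Q$. When the test fails, its proof constructs a point of $S$ violating the inequality, and hence a hyperplane separating $\alpha$ from $Q$. The polyhedron $Q$ is defined by (L1)–(L3) and one constraint per vertex of $P$, each of polynomial encoding length.

For such polyhedra, polynomial-time separation implies polynomial-time linear optimization, including finding a ray in the unbounded case [9, Chapter 6]. The violation at a given point is affine in $\alpha$, so it can be maximized over $Q$. Also, $\alpha\in Q$ is a vertex exactly when $Q\cap(2\alpha-Q)=\{\alpha\}$, which is tested by optimizing each coordinate. □

Inequality (3) need not satisfy (L3). The next theorem shows that this makes it hard to strengthen to a facet.

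**Theorem 5** *The following problems are NP-hard, even for positive weights.*

*(a) Given a regular pair and a valid inequality satisfying (L1), (L2), and all but one of the equations (L3), decide whether it defines a facet.*

*(b) Given an inequality (3), compute a facet-defining inequality with the same right-hand side and no smaller coefficient.*

*Proof* We reduce from Subset Sum [8]: given positive integers $s_1,\dots,s_n$ and $T$, does some subset of the $s_i$ sum to $T$? We may assume that $n\ge2$ and $3\le s_i\le T$.

Put $\gamma_i=s_i/(s_i-2)>1$. Give set $i\le n$ the weights $(\gamma_i+s_i,\gamma_i)$, set $n+1$ the weights $(4,1)$, and set $n+2$ the weights $(T+3,1)$. Let $b=\sum_i\gamma_i+T+5$.

Let $C$ contain the second element of each set $i\le n$ and the first elements of the last two sets. Then $\lambda=2$. With $F=\{n+2\}$ the pair is regular, since $E=\sum_i\gamma_i>2$. Consider

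$$\sum_{i\le n}\Big(\big(\gamma_i+\tfrac{s_i}2\big)x_{i1}+\gamma_ix_{i2}\Big)+4x_{n+1,1}+2x_{n+1,2}+(T+3)x_{n+2,1}+\eta\,x_{n+2,2}\le b. \tag{11}$$

It satisfies (L1), (L2), and (L3) for $i\ne n+2$. For $\eta=1$ it is (3) with $k=n+1$ and $\sigma=1$, because $\gamma_i(\gamma_i+s_i)/(\gamma_i+1)=\gamma_i+s_i/2$.

By Theorem 1, (11) defines a facet of the polytope obtained by deleting $x_{n+2,2}$. Every other variable is positive somewhere on that facet, so no coefficient except $\eta$ can be increased. Let $\eta^*$ be the largest valid value of $\eta$. At $\eta=\eta^*$, some vertex of $P$ with $x_{n+2,2}>0$ is tight. Hence (11) defines a facet of $P$ exactly when $\eta=\eta^*$.

Take $x\in S$ with $\xi=x_{n+2,2}>0$. For $i\le n+1$, let $z_i$ and $y_i$ be the contributions of set $i$ to (1) and (11), respectively, each minus $c_i$. Then

$$\sum_iz_i\le T+1-\xi,\qquad \eta^*=\min_x\frac{T+1-\sum_iy_i}{\xi}.$$

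The quantity $y_i-z_i/2$ is affine in the variables of set $i$. It is negative at the origin and at $x_{n+1,2}=1$, and it is zero at the other unit vectors. So $y_i\le z_i/2$, with equality exactly when $x_{ir_i}=1$, or $i\le n$ and $x_{i1}=1$. In these cases $z_i=0$ and $z_i=s_i$, respectively. Therefore

$$\frac{T+1-\sum_iy_i}{\xi}\ge\frac{T+1+\xi}{2\xi}\ge\frac T2+1.$$

Equality holds throughout for some $x$ if and only if a subset of the $s_i$ sums to $T$.

Thus (11) with $\eta=T/2+1$ is always valid, and it defines a facet exactly for yes-instances. This proves (a). Solving (b) for $\eta=1$ returns $\eta^*$, which also decides the instance. □

## 4 Summary of Conclusions and Further Research

Lifted cover inequalities for $P$ do not require a sign assumption. For a regular pair, the liftings normalized by (L3) are described exactly by (5), and their facets by Theorem 4. Without (L3), facet recognition is NP-hard.

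We do not obtain a full inequality description of $P$, and we have not tested the new cuts computationally. Three questions remain:

- Which inequalities (8) define facets when the pair is not regular?
- Is there a combinatorial list of the facets in Theorem 4(a) when some $a_{i1}>W_i$?
- How should $C$ and $F$ be chosen within branch-and-cut?
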